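\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dg}{D^{\mathrm{g}}}
\newcommand{\Do}{D^{\mathrm{opt}}}
\allowdisplaybreaks

\begin{document}

\title{The Power Penalty of Greedy Scheduling Over Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a transmitter with Bernoulli arrivals and an unlimited buffer that sends at most one packet per slot over a finite ergodic Markov channel, paying a power that depends on the channel state. The greedy policy carries unspent budget forward and sends a waiting packet whenever it can pay for it. We ask by what factor its budget must exceed the minimum stabilizing power to guarantee finite delay. In the worst case over arrival rates, powers and channels with separation mixing time at most $m$, this factor is $e^{\Theta(m)}$. For a fixed number $S\geq2$ of states it is $\Theta(m^{S-1})$, and birth--death channels attain this order. For block fading with geometric blocks of mean length $T$, the worst-case factor is exactly $(T+1+\sqrt{(T+1)^2-2})/2$, which equals $1+1/\sqrt2$ for i.i.d.\ fading. We also bound the mean queue length of the greedy policy, at a correspondingly enlarged budget, in terms of that of the delay optimal policy.
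\end{abstract}

\begin{IEEEkeywords}
Cross-layer control, delay-power trade-off, greedy scheduling, Markov channel, mixing time.
\end{IEEEkeywords}

\section{Introduction}

A low-power device that does not know its channel statistics has an easy way to respect an average power constraint. It can keep account of its unspent budget and transmit whenever the account covers the cost. This greedy rule never deliberately waits for a good channel. Yet it has some selectivity, because only good states are affordable when the account is low.

Optimal delay-power trade-offs under fading have been studied extensively, for example in \cite{berry,wang}. For Markov channels, Zhan, Tang and Wang \cite{zhan} computed the optimal queue-length thresholds by linear programming and used a greedy policy as their simulation baseline, without analyzing it. Greedy policies have been analyzed in energy harvesting. Sharma \emph{et al.} \cite{sharma} gave stability conditions, Shaviv and \"Ozg\"ur \cite{shaviv} showed that the gap to optimality can be unbounded, and Wang \emph{et al.} \cite{yewang} determined the battery sizes for which there is no gap. In those models data are divisible and a backlogged greedy transmitter empties its battery in every slot, so the selectivity described above does not arise. Queues that refuse jobs which do not fit \cite{perry,zwart} are closer to our dynamics, and resource allocation under running budget constraints is treated in \cite{ao}. These works have independent inputs. We know of no earlier worst-case guarantee for the greedy rule over Markov channels.

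We determine how much extra power the greedy rule can need. The factor is bounded in terms of the mixing time alone, whatever the powers and the stationary probabilities are. Its worst case is exponential in the mixing time, and polynomial of degree exactly $S-1$ for $S$ states. The loss occurs when the channel improves gradually, since the transmitter then spends its savings on the way to the best state. For geometric block fading we find the exact worst-case factor. Each upper bound also yields a comparison with the whole optimal delay-power curve of \cite{zhan}. The upper bounds hold at every arrival rate, while the matching examples use small arrival rates.

Section II describes the model and states the problem. Section III presents the results, Section IV evaluates them numerically, and Section V concludes. The longer proofs are in the appendices.

\emph{Notations:} We write $\Pr\{\cdot\}$, $\E[\cdot]$ and $\one\{\cdot\}$ for probability, expectation and indicator, and $x^+=\max\{x,0\}$.

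\section{System Model}

\subsection{Network Model}

We use the model of \cite{zhan} with an unlimited buffer and slots $n=0,1,\dots$. The arrivals $b[n]\in\{0,1\}$ are i.i.d.\ with mean $\theta\in(0,1)$. Independently of them, the channel $s[n]$ is an ergodic Markov chain on $\{1,\dots,S\}$ with transition matrix $\mathbf P$ and stationary distribution $\rho$. Sending a packet in state $s$ costs $X_s$, where $X_1\geq\dots\geq X_S>0$. With decisions $a[n]\in\{0,1\}$, the queue length is
\[
l[n]=l[n-1]+b[n]-a[n]\geq0,\qquad l[-1]=0.
\]
The channel has (separation) \emph{mixing time at most $m$} if
\begin{equation}\label{mix}
(\mathbf P^m)_{ij}\geq\rho_j/2\quad\text{for all }i,j.
\end{equation}
Every finite ergodic chain satisfies \eqref{mix} for some integer $m\geq1$, and then for all larger ones.

As in \cite{zhan}, delay is measured by the mean queue length
\[
D=\limsup_{N\to\infty}\frac1N\sum_{n<N}\E[l[n]].
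\]
Let $\Do(\cE)$ be the infimum of $D$ over non-anticipative policies with $\limsup_N\frac1N\sum_{n<N}\E[a[n]X_{s[n]}]\leq\cE$.

The \emph{greedy policy} with budget $\cE$ keeps a credit
\[
w[0]=\cE,\qquad w[n+1]=w[n]-a[n]X_{s[n]}+\cE,
\]
and transmits if and only if a packet is present and $X_{s[n]}\leq w[n]$. Its delay is denoted by $\Dg(\cE)$. The baseline in \cite{zhan} is described only in words, and this is our reading of it. The comparison with the current cost matters: on an i.i.d.\ channel, a rule that ignores $s[n]$ needs power $\theta\sum_s\rho_sX_s$, which can be arbitrarily far above the minimum.

\subsection{Problem Formulation}

The largest throughput that a budget $\cE$ can support is
\begin{equation}\label{cap}
p(\cE)=\max_{f\in[0,1]^S}\Big\{\sum_s\rho_sf_s:\ \sum_s\rho_sf_sX_s\leq\cE\Big\}.
\end{equation}
This function is concave and increases strictly until it reaches $1$. Define $\cE_{\min}$ by $p(\cE_{\min})=\theta$. It is the usual minimum stabilizing power \cite{neely}, below which no policy has finite delay.

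\begin{pb}[Power Penalty Problem]
The \emph{penalty} of a system $(\mathbf P,X,\theta)$ is
\[
\inf\{\kappa:\ \Dg(\cE)<\infty\text{ for all }\cE>\kappa\cE_{\min}\}.
\]
How large can the penalty be, given the memory of the channel? Once it is paid, how does $\Dg$ compare with $\Do$?
\end{pb}

\section{Problem Resolution}

We first reduce both questions to the \emph{saturated} system, in which the greedy transmitter always has a packet. We then treat general Markov channels, and finally block fading.

\subsection{From Saturated Throughput to Delay}

Call a channel $(\mathbf P,X)$ \emph{$(\kappa,C)$-efficient} if the saturated system satisfies
\begin{equation}\label{eff}
\E\Big[\sum_{n<\tau}\big(p(\cE/\kappa)-a[n]\big)\Big]\leq C
\end{equation}
for every budget $\cE$, every initial state, every initial credit $w[0]\geq\cE$, and every bounded stopping time $\tau$ of the channel process.

\begin{theorem}\label{delay}
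If the channel is $(\kappa,C)$-efficient, then for every $\theta$ the penalty is at most $\kappa$, and
\begin{equation}\label{d1}
\Dg(\cE)\leq\frac{(C+1)\theta(1-\theta)}{p(\cE/\kappa)-\theta}
\quad\text{for }\cE>\kappa\cE_{\min}.
\end{equation}
Moreover, for every $\cE>0$ and $0<\epsilon\leq1$,
\begin{equation}\label{d2}
\Dg\big((1+\epsilon)\kappa\cE\big)\leq\frac{9(C+1)}{8\epsilon}\big(2\Do(\cE)+1\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The following converse is used for all our lower bounds.

\begin{lemma}\label{unstable}
Suppose that the saturated system with $w[0]=\cE$ has $\limsup_N\frac1N\sum_{n<N}a[n]<\theta$ almost surely. Then $\Dg(\cE)=\infty$, so the penalty is at least $\cE/\cE_{\min}$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma_N$ count the saturated transmissions before slot $N$. By the strong law, $\sum_{n<N}b[n]-\sigma_N$ grows linearly. Hence, for some $n_0$, with positive probability $n_0+\sum_{n_0\leq n<N}b[n]\geq\sigma_N$ for all $N\geq n_0$. Independently, the first $n_0$ slots all have arrivals with probability $\theta^{n_0}$. When both events occur, the real system never lacks a packet for a saturated transmission. It then makes the same decisions, and its queue grows linearly.
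\end{IEEEproof}

\subsection{General Markov Channels}

\begin{theorem}\label{upper}
Every $S$-state channel with mixing time at most $m$ is $(\kappa_{m,S},16m)$-efficient, where
\[
\kappa_{m,S}=\min\big\{e^{18m},\ 360S(33m)^{S-1}\big\}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Neither term depends on the powers or on how rare a state is. Both have the correct growth.

\begin{theorem}\label{lower}
(i) For every integer $L\geq4$, there is a system with mixing time at most $6L$ and penalty at least $2^L/L$.

(ii) For all integers $S,R\geq2$, there is a system with an $S$-state birth--death channel, mixing time at most $48S^5R$, and penalty at least $R^{S-1}/4$.
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{corollary}
As $m\to\infty$, the supremum of the penalty over systems with mixing time at most $m$ is $e^{\Theta(m)}$. With $S\geq2$ fixed, it is $\Theta(m^{S-1})$. Every such system satisfies, for $0<\epsilon\leq1$ and all $\cE>0$,
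\[
\Dg\big((1+\epsilon)\kappa_{m,S}\cE\big)\leq\frac{20m}{\epsilon}\big(2\Do(\cE)+1\big).
\]
\end{corollary}
\begin{IEEEproof}
The upper bounds follow from Theorems \ref{delay} and \ref{upper}, since $9(16m+1)/8\leq20m$. For the lower bounds, take $L=\lfloor m/6\rfloor$ and $R=\lfloor m/(48S^5)\rfloor$ in Theorem \ref{lower}.
\end{IEEEproof}

\subsection{Geometric Block Fading}

For $T\geq1$ and $\lambda=1-1/T$, consider the channels
\begin{equation}\label{block}
P_{ij}=\lambda\one\{i=j\}+(1-\lambda)\rho_j.
\end{equation}
The state is held for a geometric time of mean $T$ and is then redrawn from $\rho$. This class contains all i.i.d.\ channels ($T=1$) and all Gilbert--Elliott channels with nonnegative correlation.

\begin{theorem}\label{exact}
Every channel of the form \eqref{block} is $(\kappa_T,2T+1)$-efficient, where
\[
\kappa_T=\frac{T+1+\sqrt{(T+1)^2-2}}{2}.
\]
For each $T$, the supremum of the penalty over these channels and all $\theta$ equals $\kappa_T$. It is approached with two states.
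\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Thus additional states do not raise the worst-case penalty under block fading. On birth--death channels, each additional state raises its degree in $m$ by one.

\section{Numerical Examples}

The table below evaluates Theorem \ref{exact}; no simulation is involved.
\begin{center}
\begin{tabular}{c|ccccc}
$T$&1&2&5&10&100\\\hline
$\kappa_T$&1.707&2.823&5.915&10.954&100.995\\
dB&2.32&4.51&7.72&10.40&20.04
\end{tabular}
\end{center}
On any i.i.d.\ channel, a margin of $2.33$ dB above $\cE_{\min}$ therefore gives the greedy policy finite delay. In contrast, the construction for Theorem \ref{lower}(i) with $L=20$ has $61$ states and mixing time at most $120$, and its greedy delay is infinite at a margin above $47$ dB.

\section{Conclusion}

We have shown that channel memory controls the worst-case power penalty of greedy scheduling. The penalty is exponential in the mixing time in general, of degree $S-1$ for $S$ states, and exactly $\kappa_T$ for geometric block fading. The constant in the exponent and the exact worst case at a prescribed arrival rate remain open. So does the growth over reversible channels with arbitrarily many states, where our results give only $e^{\Omega(m^{1/5})}$ and $e^{O(m)}$.

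\begin{thebibliography}{99}
\bibitem{berry} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{wang} M. Wang, J. Liu, W. Chen, and A. Ephremides, ``Joint queue-aware and channel-aware delay optimal scheduling of arbitrarily bursty traffic over multi-state time-varying channels,'' \emph{IEEE Trans. Commun.}, 2019.
\bibitem{zhan} W. Zhan, H. Tang, and J. Wang, ``Delay optimal cross-layer scheduling over Markov channels with power constraint,'' arXiv preprint, Sep. 2020.
\bibitem{sharma} V. Sharma, U. Mukherji, V. Joseph, and S. Gupta, ``Optimal energy management policies for energy harvesting sensor nodes,'' arXiv:0809.3908.
\bibitem{shaviv} D. Shaviv and A. \"Ozg\"ur, ``Universally near optimal online power control for energy harvesting nodes,'' arXiv:1511.00353.
\bibitem{yewang} Y. Wang, A. Zibaeenejad, Y. Jing, and J. Chen, ``On the optimality of the greedy policy for battery limited energy harvesting communications,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 10, 2021.
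\bibitem{perry} D. Perry and S. Asmussen, ``Rejection rules in the M/G/1 queue,'' \emph{Queueing Systems}, 1995.
\bibitem{zwart} B. Zwart, ``Loss rates in the single-server queue with complete rejection,'' \emph{Math. Methods Oper. Res.}, 2015.
\bibitem{ao} R. Ao, H. Chen, D. Simchi-Levi, and F. Zhu, ``Online resource allocation with average budget constraints,'' arXiv:2402.11425.
\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{nummelin} E. Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Z. Wahrsch. Verw. Gebiete}, 1978.
\bibitem{athreya} K. B. Athreya and P. Ney, ``A new approach to the limit theory of recurrent Markov chains,'' \emph{Trans. Amer. Math. Soc.}, 1978.
\bibitem{aldous} D. Aldous and P. Diaconis, ``Strong uniform times and finite random walks,'' \emph{Adv. Appl. Math.}, 1987.
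\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{delay}}

\emph{Proof of \eqref{d1}.} We use the standard quadratic drift method \cite{neely} with a bounded correction term. Put $p=p(\cE/\kappa)>\theta$. Let $\Phi(w,s)$ be the supremum over $\tau$ of the left side of \eqref{eff}, starting from credit $w$ and state $s$. Then $0\leq\Phi\leq C$. Write $\Phi_n=\Phi(w[n],s[n])$. Running for one slot and then stopping nearly optimally shows that a saturated step satisfies
\begin{equation}\label{super}
p-a[n]+\E[\Phi_{n+1}\mid w[n],s[n]]\leq\Phi_n.
\end{equation}
In the real system let $q=l[n-1]$ and $G_n=q^2/2+q\Phi_n$. Omitting the index of $a$ and $b$,
\begin{multline*}
G_{n+1}-G_n=\tfrac12(b-a)^2+(b-a)\Phi_{n+1}\\
+q(b-a+\Phi_{n+1}-\Phi_n).
\end{multline*}
If $q\geq1$, the step is saturated and \eqref{super} applies. With $u_n=\Pr\{b=1,a=0\}$ and $v_n=\Pr\{b=0,a=1\}$, we get
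\[
\E[G_{n+1}-G_n]\leq(C+\tfrac12)u_n+\tfrac12v_n-(p-\theta)\E[q].
\]
Now $v_n=(1-\theta)\Pr\{q\geq1,X_{s[n]}\leq w[n]\}\leq(1-\theta)\E[a[n]]$, so $\sum_{n<N}v_n\leq N\theta(1-\theta)$. Also $\sum_{n<N}(u_n-v_n)=\E[l]$, where $l=l[N-1]$. Since $G_0=0$ and $G_N\geq l^2/2$,
\begin{multline*}
(p-\theta)\sum_{n<N}\E[l[n-1]]\leq(C+1)N\theta(1-\theta)\\
+\E\big[(C+\tfrac12)l-l^2/2\big].
\end{multline*}
The last term is bounded above, which proves \eqref{d1}.

\emph{Proof of \eqref{d2}.} As in the converse of \cite{berry}, the point is that a short queue forces the service to fluctuate. Take any non-anticipative policy with power at most $\cE$ and delay $D<\infty$. Since $\sum_{n\leq N}l[n]\geq l[N]^2/2$, we have $\E[l[N]]=o(N)$. Its throughput is therefore $\theta$, and $p(\cE)\geq\theta$.

Run a second copy, marked by primes, on the same channel with independent arrivals and independent private randomness. Let $Z_n=l[n]-l'[n]$. The difference $b[n]-b'[n]$ is independent of $Z_{n-1}$ and equals each of $\pm1$ with probability $\theta(1-\theta)$. Hence
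\begin{multline}\label{copies}
\E|Z_n|\geq\E|Z_{n-1}|+2\theta(1-\theta)\Pr\{Z_{n-1}=0\}\\
-\Pr\{a[n]\neq a'[n]\}.
\end{multline}
Given the channel path, the two queue lengths are i.i.d., say with law $\pi$ and mean $\bar q$. The density $g(z)=\pi_{\lfloor z\rfloor}$ has mean $\bar q+1/2$. For $A>0$ and $h(z)=2(A-z)^+/A^2$,
\[
\sum_q\pi_q^2=\int_0^\infty\! g^2\geq\int_0^\infty\!(2gh-h^2)\geq\frac8{3A}-\frac{4\bar q+2}{A^2}.
\]
Take $A=3(D+1/2)$ and average over channel paths and time. The lower limit of the time average of $\Pr\{Z_n=0\}$ is then at least $8/(9(2D+1))$.

The sequence $\max\{a,a'\}=(a+a'+\one\{a\neq a'\})/2$ uses power at most $2\cE$, and it uses state $s$ with frequency at most $\rho_s$. Its rate is thus at most $p(2\cE)$. Averaging \eqref{copies} gives
\[
p(2\cE)-\theta\geq\frac{8\theta(1-\theta)}{9(2D+1)}.
\]
By concavity, $p((1+\epsilon)\cE)-\theta$ is at least $\epsilon$ times the right side. Substitute this into \eqref{d1} and take the infimum over policies.

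\section{Proof of Theorem \ref{upper}}

Scale the powers so that $\cE=1$; then $w[n]\geq1$. We prove the two bounds together, with the following parameters.
\begin{center}
\begin{tabular}{c|ccc}
&$\kappa$&$\ell$&$K$\\\hline
Case (a)&$e^{18m}$&$0$&$e^{12m}$\\
Case (b)&$360S(33m)^{S-1}$&$16m$&$3(33m)^{S-1}$
\end{tabular}
\end{center}

\subsection{Misses and Extras}

Let $f$ attain $p=p(1/\kappa)$ in \eqref{cap}, and put $c=\sum_s\rho_sf_sX_s\leq1/\kappa$. For the analysis only, \emph{mark} slot $n$ with probability $f_{s[n]}$, independently given the channel. Let $Y_n=X_{s[n]}$ if the slot is marked and $Y_n=0$ otherwise.

A marked slot without a transmission is a \emph{miss}. An unmarked slot with a transmission is an \emph{extra}. Both are called \emph{irregular}. In a regular slot the credit changes by $1-Y_n$. A miss adds a further $X_{s[n]}$, and an extra subtracts it.

Fix the initial condition and $\tau$. For events $A_n$ write $\#[A_n]=\sum_n\Pr\{n<\tau,A_n\}$, which is finite. Let $\mu=\#[\text{miss}]$, $\nu=\#[\text{extra}]$ and $I=\mu+\nu$. Then
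\begin{equation}\label{split}
\E\sum_{n<\tau}(p-a[n])=\E\sum_{n<\tau}(p-f_{s[n]})+\mu-\nu.
\end{equation}
By \eqref{mix}, the oscillation of $\mathbf P^nf$ is at most $2^{-\lfloor n/m\rfloor}$. So $h=\sum_{n\geq0}(p-\mathbf P^nf)$ has oscillation at most $2m$ and satisfies $h-\mathbf Ph=p-f$. By optional stopping, the first term on the right of \eqref{split} is at most $2m$. It remains to show that $\mu-\nu\leq14m$.

A \emph{cell} is a translate of $[0,1)+X_1\{0,1,\dots,\ell\}$. Define
\[
\Omega=\sum_s\ \sup_{\text{cells }V}\#\big[s[n]=s,\ w[n]\in V\big].
\]
The \emph{history} at $t$ consists of the states up to $t$ and the marks before $t$. It determines $w[t]$ and the event $\{t<\tau\}$. Suppose that $V_t$ is a random union of cells whose law, given the history, depends only on $s[t]$ and not on $t$. If each of these laws uses at most $z$ cells on average, then
\begin{equation}\label{markov}
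\#\big[w[t]\in V_t\big]\leq z\Omega.
\end{equation}
Indeed, for each state and each realization of the union, we can sum over $t$ first and apply the definition of $\Omega$.

We also use the splitting construction of \cite{nummelin,athreya}. By \eqref{mix}, $(\mathbf P^m)_{ij}=(\rho_j+R_{ij})/2$, where $\mathbf R$ is stochastic and $\rho\mathbf R=\rho$. The $m$ steps after slot $t$ can therefore be generated by tossing a fair coin at $t$. On heads, $s[t+m]$ is drawn from $\rho$, and on tails from row $s[t]$ of $\mathbf R$. The intermediate states are then drawn from their conditional law given the endpoints.

\subsection{A Hitting Estimate}

\begin{lemma}\label{hit}
Let $J_n$ be covered by at most $4Y_n$ cells, and let it be a fixed function of the states and marks from slot $n$ onward. Then
\[
\#\big[w[n]\in J_n\big]\leq H:=3m+I/4+4cK\Omega.
\]
\end{lemma}
\begin{IEEEproof}
Fix an offset $u\in\{0,\dots,m-1\}$ and toss coins at $u,u+m,u+2m,\dots$. Let $t(n)$ be the last of these times $t$ with heads and $t+m\leq n$. The expected number of $n$ for which $t(n)$ is undefined is at most $u+2m\leq3m$.

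Consider the irregular slots $i\in[t(n),n)$. In case (a), call $n$ \emph{heavy} if their distances $n-i$ sum to more than $32m^2$. In case (b), call $n$ heavy if there are more than $16m$ of them. The inequality $t(i+d)\leq i$ requires tails on at least $\lfloor d/m\rfloor-1$ specified coins tossed after $i$. These coins are independent of the event that $i$ is irregular and $i<\tau$. Since
\[
\sum_{d\geq1}d\,2^{1-\lfloor d/m\rfloor}\leq8m^2,\qquad
\sum_{d\geq1}2^{1-\lfloor d/m\rfloor}\leq4m,
\]
Markov's inequality gives $\#[n\text{ heavy}]\leq I/4$ in both cases.

Now suppose that $n$ is not heavy and $t(n)=t=n-d$. Then
\[
w[n]=w[t]+d-\sum_{t\leq i<n}Y_i+\Delta,
\]
where $\Delta$ is the sum of the corrections $\pm X_{s[i]}$ of the irregular slots.

In case (a), given the states and marks, $\Delta$ is determined by a set of positive integers with sum at most $32m^2$. With $\beta=1/(6m)$, the number of such sets is at most
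\[
e^{32m^2\beta}\prod_{j\geq1}(1+e^{-\beta j})\leq e^{32m^2\beta+1/\beta}\leq K.
\]
In case (b), $\Delta=\sum_sn_sX_s$ with integers $|n_s|\leq16m$. There are at most $(33m)^{S-1}$ choices of $(n_2,\dots,n_S)$. The translates of one cell by all possible $n_1X_1$ are covered by three cells.

In both cases, $w[n]\in J_n$ forces $w[t]$ into a union of at most $4KY_{t+d}$ cells determined by the states and marks from $t$ onward. Replace this union by the empty set unless $t(t+d)=t$. For $d\geq m$ and $k=\lfloor d/m\rfloor$, that event means heads at $t$ followed by $k-1$ tails, and has probability $2^{-k}$. Given this event and the history at $t$, the state $s[t+d]$ has law $\rho$, because $\mathbf R$ and $\mathbf P$ preserve $\rho$. So the union has at most $4cK2^{-k}$ cells on average.

Finally, sum over the $m$ offsets. Each $t$ is a coin time for exactly one of them, so \eqref{markov} applies for each $d$ and gives
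\[
m\,\#[w[n]\in J_n]\leq m\Big(3m+\frac I4\Big)+4cK\Omega\sum_{d\geq m}2^{-\lfloor d/m\rfloor}.
\]
The last sum equals $m$.
\end{IEEEproof}

A miss means $w[n]\in[1,Y_n)$, and this interval is covered by at most $Y_n$ cells. Therefore
\begin{equation}\label{miss}
\mu\leq H.
\end{equation}

\subsection{Time Spent in a Cell}

Fix a cell $V=z+[0,1)+X_1\{0,\dots,\ell\}$ and put
\[
F(w)=\sum_{j=0}^{\ell}\min\{(w-z-jX_1)^+,2\}.
\]
This function is nondecreasing with values in $[0,2\ell+2]$. By telescoping, $F(w)-F(w-X_1)\leq2$, so $F(w[n])$ falls by at most $2$ in any slot.

Let $J_n=z+[0,1+Y_n)+X_1\{0,\dots,\ell\}$ if $Y_n>1/2$, and $J_n=\emptyset$ otherwise. Lemma \ref{hit} applies, since $\lceil1+y\rceil\leq4y$ for $y>1/2$. In a regular slot with $Y_n\leq1/2$, $F$ does not fall, and it rises by at least $1/2$ if $w[n]\in V$. In a regular slot with $Y_n>1/2$ and $w[n]\notin J_n$, $F$ does not fall and $w[n]\notin V$. Hence the increment of $F$ is always at least
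\[
\tfrac12\one\{w[n]\in V\}-\tfrac52\big(\one\{n\text{ irregular}\}+\one\{w[n]\in J_n\}\big).
\]
Summing over $n<\tau$ yields
\begin{equation}\label{omega}
\#[w[n]\in V]\leq\omega:=4(\ell+1)+5(I+H).
\end{equation}

\subsection{Closing the Estimate}

We claim that in both cases
\begin{equation}\label{close}
4cK\Omega\leq(14m+I+H)/6.
\end{equation}
In case (b), this follows from $\Omega\leq S\omega\leq S(68m+5I+5H)$ and $4cKS\leq1/30$.

In case (a) we must avoid the factor $S$. Choose a cell $V_s$ for each state, and divide the slots $n$ with $w[n]\in V_{s[n]}$ into four groups. Write $t=n-m$.
\begin{enumerate}
\item Slots with $n<m$, or with an irregular slot in $[t,n)$, contribute at most $m+mI$.
\item Suppose that $[t,n)$ is regular and $Y_{n-d}>1/2$ for some $1\leq d\leq m$. Then $w[n-d]$ lies in one cell determined by the states and marks from $n-d$ onward. Lemma \ref{hit}, applied for each $d$, bounds the contribution by $mH$.
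\item For the remaining slots, toss the splitting coin at $t$. On heads, $s[n]$ has law $\rho$ independently of the history at $t$, and $w[t]\in V_{s[n]}+[-m,0]$. By \eqref{omega}, the contribution is at most $(m+1)\omega/2\leq m\omega$.
\item On tails, $w[t]$ lies in one cell determined by the states and marks from $t$ onward. By \eqref{markov}, the contribution is at most $\Omega/2$.
\end{enumerate}
Taking the supremum over the cells $V_s$ gives $\Omega\leq m(1+I+H+\omega)+\Omega/2$, so $\Omega\leq12m(1+I+H)$. Since $48mcK\leq48me^{-6m}\leq1/6$, \eqref{close} follows.

Inserting \eqref{close} into the definition of $H$ gives $H\leq7m+I/2$. By \eqref{miss}, $\mu\leq7m+(\mu+\nu)/2$, that is, $\mu-\nu\leq14m$.

\section{Proof of Theorem \ref{lower}}

In both constructions $\cE=1$, and we apply Lemma \ref{unstable}.

\emph{Part (i).} Put $x=3L$ and $M=2^{L+1}x$, and label the states $0,\dots,3L$. State $k\leq L$ has power $2^{L+1-k}x$, and the remaining $2L$ states have power $x$. The chain moves from $0$ to $1$ with probability $\alpha=1/(M-3L)$ and otherwise stays at $0$. It then passes deterministically through $2,\dots,3L$ and returns to $0$. A cycle has mean length $M$, so $\rho_k=1/M$ for $k\geq1$. Take $\theta=2L/M$. Then $\cE_{\min}=\theta x=L/2^L$.

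From any initial state, $\Pr\{s[n]\neq0\}\leq3L\alpha\leq1/2$ for $n\geq3L$. Thus $(\mathbf P^{6L})_{i0}\geq1/2$, and for $k\geq1$,
\[
(\mathbf P^{6L})_{ik}=\alpha(\mathbf P^{6L-k})_{i0}\geq\alpha/2\geq\rho_k/2.
\]
The mixing time is therefore at most $6L$.

The saturated credit is an integer, and a slot in state $0$ preserves the bound $w\leq M$. By induction, the credit in state $k=1,\dots,L+1$ is at most $2^{L+2-k}x+k-1$. During the $2L$ cheapest slots, the total credit available is thus at most $2x+3L-1<3x$. At most two of these slots are used, and the chain returns to $0$ with credit at most $3x\leq M$. So each cycle has at most $L+2$ transmissions outside state $0$. Transmissions in state $0$ cost $M$ and have frequency at most $1/M$. The saturated throughput is at most $(L+3)/M<\theta$.

\emph{Part (ii).} Put $B=6S^3R$, $X_j=R^{S-j}x$ and $\theta=4/X_1$. Let $\rho_j=\theta$ for $j\geq2$ and $\rho_1=1-(S-1)\theta$. Choose $x$ so large that $\rho_1\geq8/9$ and $1/x+\theta\leq R/B$. From a state $j\geq2$ the chain moves to each neighbor with probability $1/B$, and $P_{12}=\theta/(B\rho_1)$. Otherwise it stays. This chain is reversible with respect to $\rho$, and $\cE_{\min}=\theta x=4/R^{S-1}$.

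The mean passage time from $j$ to $j-1$ is $B(S-j+1)$, so state $1$ is reached in mean time at most $BS^2/2$. By stationarity, $(\mathbf P^n)_{11}\geq1-(1-\rho_1)/\rho_1\geq7/8$ for all $n$. With $t=4BS^2$, Markov's inequality gives $(\mathbf P^t)_{i1}\geq(7/8)^2$. Reversibility, used as in \cite{aldous}, now gives
\[
\frac{(\mathbf P^{2t})_{ij}}{\rho_j}\geq\frac{(\mathbf P^t)_{i1}(\mathbf P^t)_{j1}}{\rho_1}\geq(7/8)^4>\frac12.
\]
So the mixing time is at most $8BS^2=48S^5R$.

Let $h_j$ be the upper limit of the frequency of saturated transmissions in state $j$. The budget gives $h_1\leq1/X_1=\theta/4$. Call a sojourn in state $j\geq2$ \emph{warm} if the preceding slot had a transmission, and \emph{cold} otherwise.

A cold sojourn starts with credit below $RX_j+1$. If it lasts $n$ slots, it contains at most $R+n/x$ transmissions. Sojourns in $j$ start with frequency at most $2\theta/B$, so the cold ones contribute at most $2\theta R/B+\theta/x$ to $h_j$.

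By the strong law, warm sojourns entered from $i$ have upper frequency $P_{ij}h_i$. Their lengths are i.i.d., with mean $B/2$ if $j<S$ and mean $B$ if $j=S$. Those entered from state $1$ contribute at most $BP_{12}h_1\leq\theta^2$. Put $\eta=3\theta R/B$, $g_1=0$, and $g_j=h_j$ for $j\geq2$. Almost surely,
\[
g_j\leq\eta+\frac{g_{j-1}+g_{j+1}}2\ \ (1<j<S),\qquad g_S\leq\eta+g_{S-1}.
\]
Backward induction gives $g_j-g_{j-1}\leq(2(S-j)+1)\eta$, so $g_j\leq S^2\eta$. The saturated throughput is at most $\theta/4+S^3\eta=3\theta/4$.

\section{Proof of Theorem \ref{exact}}

Again let $\cE=1$. For $0\leq c\leq1$,
\begin{equation}\label{root}
(T+1)c-c^2/2\leq1\iff c\leq1/\kappa_T.
\end{equation}

\subsection{Upper Bound}

Let $f$ attain $p=p(1/\kappa_T)$, and put $c=\sum_s\rho_sf_sX_s\leq1/\kappa_T$. For an integrable $k\geq0$ on $[0,\infty)$ and $y>0$, define
\begin{align*}
g_j(w,y)&=\begin{cases}1,&w<jy,\\ \int_{w-jy}^{w-(j-1)y}k(z)\,dz,&w\geq jy,\end{cases}\\
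\Gamma(w,y)&=\sum_{j\geq1}\lambda^{j-1}g_j(w,y),\\
(\mathcal Tk)(w)&=\frac1T\sum_s\rho_sf_s\Gamma(w,X_s).
\end{align*}
Let $k_0(w)=\sum_s\rho_sf_s\one\{w<X_s\}$, whose integral is $c$. Let $\mathcal K$ be the set of nonincreasing $k\geq k_0$ with $\int k\leq1$. We show that $\mathcal T$ maps $\mathcal K$ into itself.

For $k\in\mathcal K$, each $g_j$ lies in $[0,1]$ and is nonincreasing in $w$, so $\Gamma$ and $\mathcal Tk$ are nonincreasing. Since $\Gamma(w,y)=T$ for $w<y$, we have $\mathcal Tk\geq k_0$. By Fubini's theorem,
\[
\int_0^\infty g_j(w,y)\,dw=jy+\int_0^\infty k(z)\min\{z,y\}\,dz.
\]
Put $h(z)=\int_0^zk_0=\sum_s\rho_sf_s\min\{z,X_s\}\leq c$. Using $\sum_jj\lambda^{j-1}=T^2$, $\int k_0h=c^2/2$ and \eqref{root},
\begin{align*}
\int\mathcal Tk&=Tc+\int k_0h+\int(k-k_0)h\\
&\leq Tc+c^2/2+c(1-c)\leq1.
\end{align*}
Since $\mathcal T$ is monotone, its iterates from $k_0$ increase to a fixed point $k\in\mathcal K$. For this $k$, set $\varphi(w)=\int_w^\infty k$ and
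\[
U(w,s)=\varphi(w)+f_s\Gamma(w,X_s)\in[0,T+1].
\]

Consider a saturated slot with credit $w$ and state $s$. Write $y=X_s$ and $v=w-ay$. We claim that
\begin{equation}\label{step}
f_s-a+\varphi(v)+\lambda f_s\Gamma(v,y)\leq U(w,s).
\end{equation}
If $w<y$, equality holds because $1+\lambda T=T$. If $w\geq y$, put $\delta=\varphi(v)-\varphi(w)\in[0,1]$. Then $\Gamma(w,y)=\delta+\lambda\Gamma(v,y)$, and the left side equals $U(w,s)-(1-f_s)(1-\delta)$. This proves \eqref{step}.

By \eqref{block} and $\mathcal Tk=k$, the expected value of $U$ in the next slot is
\[
\varphi(v+1)+k(v+1)+\lambda f_s\Gamma(v+1,y).
\]
As $k$ and $\Gamma$ are nonincreasing, this is at most $\varphi(v)+\lambda f_s\Gamma(v,y)$. Together with \eqref{step}, optional stopping gives $\E\sum_{n<\tau}(f_{s[n]}-a[n])\leq T+1$.

Finally, $\psi=T(p-f)$ satisfies $\psi-\mathbf P\psi=p-f$ and has oscillation at most $T$. Hence $\E\sum_{n<\tau}(p-f_{s[n]})\leq T$. Adding the two bounds proves $(\kappa_T,2T+1)$-efficiency.

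\subsection{Lower Bound}

Fix $c\in(1/\kappa_T,1)$ and integers $M>x\geq2$, and put $\theta=c/x$. Take a good state with power $x$ and stationary probability $\theta$, and a bad state with power $M$. Then $\cE_{\min}=c$. With $\alpha=\theta/T$, a slot is good with probability $\alpha$ after a bad slot and $\lambda+\alpha$ after a good one. The credit is a positive integer.

First forbid transmissions in the bad state, and start the saturated system with credit $1$ just after a bad slot. Since $c<1$, the credit tends to infinity, so every state of the joint chain is transient. Let $o(w)<\infty$ be the expected number of good slots with credit $w$, and put $o(0)=0$. Let $u(w)$ be the expected number of steps from $w-1$ to $w$, with $u(1)=1$ for the start. Conditioning on the preceding slot, and balancing up-crossings against down-crossings, we obtain
\begin{align*}
o(w)&=\alpha u(w)+\lambda o(w-1)\one\{w\leq x\}\\
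&\quad+(\lambda+\alpha)o(w+x-1),\\
u(w)&=1+\sum_{z=\max\{w,x\}}^{w+x-2}o(z).
\end{align*}
Thus $g=\inf_{w\geq x}o(w)$ satisfies $g\geq\alpha(1+(x-1)g)+(\lambda+\alpha)g$, which gives $g\geq g_0:=\theta/(1-c)$. For $1\leq w<x$ it follows that $o(w)\geq\lambda o(w-1)+r(w)$, where
\[
r(w)=\alpha\big(1+(w-1)g_0\big)+\lambda g_0=O(1/x).
\]
The expected number of missed good slots is therefore
\[
\sum_{w=1}^{x-1}o(w)\geq T\sum_{w=1}^{x-1}r(w)(1-\lambda^{x-w}).
\]
As $x\to\infty$, the right side tends to
\[
c+\frac{c^2}{2(1-c)}+\frac{(T-1)c}{1-c}=\frac{Tc-c^2/2}{1-c},
\]
which exceeds $1$ by \eqref{root}. Fix $x$ so that more than one good slot is missed on average.

Now allow bad transmissions. The credit never exceeds $M$. A bad transmission occurs only at credit $M$ and restores the starting condition above. These transmissions divide time into i.i.d.\ cycles, whose mean length is finite because $M$ consecutive bad slots force one. Within a cycle the process agrees with the one just analyzed, and a cycle lasts at least $M$ slots. For large $M$, the expected number $\mu$ of missed good slots per cycle is therefore greater than $1$.

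Each cycle contains exactly one bad transmission. By the renewal reward theorem, the saturated throughput is almost surely
\[
\theta-\frac{\mu-1}{\E[\text{cycle length}]}<\theta.
\]
Lemma \ref{unstable} shows that the penalty is at least $1/c$. Letting $c\downarrow1/\kappa_T$ completes the proof.

\end{document}
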